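# Approximate Markov perfect equilibria under mean-field interaction: an algorithm and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted infinite-horizon games of $N$ identical players who interact through the empirical distribution of their private types. The numbers of types and actions are fixed, and the rewards are an arbitrary bounded table. Suppose that the types communicate, and that the effects of the actions uniformly span a fixed subspace which the transitions preserve. We show that a stationary $N^{-c}$-approximate Markov perfect equilibrium (MPE) can then be computed in polynomial time. This holds for some constant $c>0$, all large $N$, and all discount factors up to $1-N^{-c}$. No continuity, monotonicity, contraction or potential structure is needed. For positive transition kernels that do not depend on the population, the subspace condition is exact. Whenever it fails, computing an approximate MPE is PPAD-hard at some constant accuracy, for every fixed discount factor. As an example, malware games with arbitrary rewards are tractable when repair is immediate, and a three-state version in which repair takes one period is PPAD-hard.

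## I. Introduction

In networks of devices, energy markets and industries with many firms, each participant acts repeatedly and cares about the others only through aggregate numbers. To predict or design such a system, one needs to know how its participants respond to every aggregate state, including states far from a steady state.

The standard model is a stochastic game [2], and the standard solution is Markov perfect equilibrium [3], as in the industry model of Ericson and Pakes [4]. In general stochastic games, computing a stationary MPE is PPAD-hard even at constant accuracy and constant discount factor [5], [6].

A large population is usually taken to make the computation harder. It is therefore replaced by a continuum [7], [8], often with the population state frozen at its long-run value [9], [10]. Vasal [1] let the players respond to a moving population state, and characterized the MPE of the continuum game by a fixed-point equation. That characterization does not bound the cost of solving the equation. The general existence and approximation theorems [11], [12] treat one initial distribution at a time and need continuous rewards. Höfer, Soner and Yılmaz [13] obtain mean-field MPE and convergence of the $N$-player MPE for short horizons. Known algorithmic guarantees rely on monotonicity, a potential or a contraction property, and are surveyed in [14].

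We return to the question behind these works: can an approximate MPE of the $N$-player game itself be computed in time polynomial in $N$? With $d$ types there are at most $(N+1)^{d-1}$ population states, so the game has polynomial size for fixed $d$. However, the equilibrium conditions couple all these states, and exhaustive search takes exponential time.

The answer depends on linear algebra. Let $D$ be the space of directions in which a change of actions can move the next population state.

1. If the types communicate and the transitions preserve $D$, in the uniform sense of (A1) and (A2) below, then an $N^{-c}$-MPE can be computed in polynomial time for large $N$ and every reward table (Theorem 1). The transitions may depend on the population.
2. If a positive, population-independent kernel does not preserve $D$, then the problem is PPAD-hard at a constant accuracy (Theorem 2). Such a kernel has a *delay*: an action eventually moves the population in a direction that no action reaches in one step.
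3. The exponent $c$ in the first result cannot in general exceed $1/2$, unless PPAD has polynomial-time algorithms (Theorem 3).

With at least two actions, an open dense set of population-independent kernels falls in the first case. To our knowledge, no polynomial-time guarantee was known for stationary MPE of these games with unrestricted rewards, even at constant accuracy.

The closest algorithms are for one-shot anonymous games [15], [16], with recent lower bounds in [17]. They allow different rewards for different players, but have no continuation values to be made consistent. The hardness results for mean-field games in [14] let the number of types grow, whereas three types suffice here.

Our algorithm eliminates unsustainable promises of future reward, an idea of Abreu, Pearce and Stacchetti [18]. Their strategies remember the current promise, which a Markov strategy cannot do. We add small trembles that make the expected next population state reveal the promise. A degree argument then shows that conflicting promises never eliminate all options at a state. The idea that a state can reveal continuation variables appears in work on recursive competitive equilibria [19]. Smoothing the counts by trembles is used in [16].

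Section II gives the model. Section III presents the algorithm and its converse. Section IV proves that the algorithm always has a choice available. Section V treats the security example, and Section VI concludes. The remaining proofs are in the appendices.

### A. Notation

Counts and distributions are row vectors, rewards are column vectors, and $\langle u,w\rangle=\sum_x u(x)w(x)$. The maximum norm of a vector or matrix is $|\cdot|$, and $|\cdot|_1$, $|\cdot|_2$ are the usual norms. Unit vectors are $\mathbf e_x$, and $H=\{u\in\mathbb R^d:\sum_xu(x)=0\}$. For a law $\mu$ and a function $V$, we write $\mu V=\sum_n\mu(n)V(n)$. Total variation distance is denoted by TV.

## II. Model and Background

We use the model of [1] with $N$ finite. Each player has a private type in $\mathcal X=\{1,\dots,d\}$, with $d\ge2$, and chooses actions from a finite set $\mathcal A$. All players observe the population state
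$$n\in S=\Big\{n\in\mathbb Z_{\ge0}^d:\sum_xn_x=N\Big\},$$
which counts the players of each type. A player of type $x$ who takes action $a$ receives $R(x,a,n)\in[-1,1]$. She then moves to type $y$ with probability $Q(y|x,a,n)$, independently of the others. Rewards are discounted by $\delta\in(0,1)$, and we put $B=1/(1-\delta)$.

The sets $\mathcal X$ and $\mathcal A$ are fixed. The input consists of $N$, a rational $\delta$, and rational tables $R$ and $Q$.

A *prescription* $\gamma$ gives a distribution $\gamma(\cdot|x)$ on $\mathcal A$ for each type. Let $R_{n,\gamma}$ and $P_{n,\gamma}$ be the reward vector and transition matrix that it induces at $n$. Let $P_n$ be the transition matrix for uniformly random actions, and put
$$\Delta_n(x,a)=Q(\cdot|x,a,n)-P_n(\cdot|x)\in H .$$
When everyone uses $\gamma$, the next state has a law $\mu_{n,\gamma}$ with mean
$$m(n,\gamma)=nP_n+\sum_{x,a}n_x\gamma(a|x)\Delta_n(x,a).\tag{1}$$

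### A. Solution concept: MPE

A stationary symmetric strategy $\theta$ assigns a prescription $\theta[n]$ to each state. Let $V^\theta(n,x)$ be the expected discounted reward of a player of type $x$ at $n$ when everyone uses $\theta$. We set $V^\theta(n,x)=0$ if $n_x=0$, and regard $V^\theta(n)$ as a vector in $\mathbb R^d$.

We call $\theta$ an *$\varepsilon$-MPE* if, from every $(n,x)$ with $n_x\ge1$, no unilateral deviation gains more than $\varepsilon$. Deviations may depend on the whole history.

For $V:S\to\mathbb R^d$, define
$$q^V_{n,\gamma}(x,a)=R(x,a,n)+\delta\sum_yQ(y|x,a,n)\,\mathbb E\,V(Y+\mathbf e_y,y),$$
where $Y$ is the next count of the other $N-1$ players under $\gamma$. The one-step regret is
$$\operatorname{reg}(n,\gamma,V)=\max_{x:\,n_x\ge1}\Big[\max_aq^V_{n,\gamma}(x,a)-\sum_a\gamma(a|x)q^V_{n,\gamma}(x,a)\Big].$$
Against $\theta$, a player faces a finite Markov decision problem with state $(n,x)$. Hence an $\varepsilon$-MPE satisfies $\operatorname{reg}(n,\theta[n],V^\theta)\le\varepsilon$ for all $n$. Conversely, this inequality makes $\theta$ a $B\varepsilon$-MPE. An exact symmetric MPE exists by the usual Kakutani argument [22].

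## III. A Methodology to Compute MPE

Fix a rational $\kappa>0$, a rational subspace $D\subseteq H$, and a strongly connected directed graph on $\mathcal X$ with a loop at every vertex.

**Assumption 1 (A1).** For every state $n$ and every edge $(x,y)$, we have $P_n(y|x)\ge\kappa$.

**Assumption 2 (A2).** For every state $n$, all vectors $\Delta_n(x,a)$ lie in $D$, and
$$\sum_{x,a}\langle\Delta_n(x,a),w\rangle^2\ge\kappa|w|_2^2\quad\text{for all }w\in D,\qquad DP_n\subseteq D .$$

The last inclusion is automatic when $D=H$. If $D=\{0\}$, actions do not affect transitions and myopic play is an MPE. We therefore assume $D\ne\{0\}$.

Let $\Pi$ be the orthogonal projection onto $D$, and define
$$\|w\|=\max\{\langle u,w\rangle:u\in D,\ |u|_1\le1\},\qquad \mathcal W=\{w\in D:\|w\|\le B\}.$$
This is a norm on $D$, and $\|w\|=\|\Pi w\|\le|w|$ on $\mathbb R^d$. By (A2), $DP_{n,\gamma}\subseteq D$ for every $\gamma$. Stochastic matrices do not increase $|\cdot|_1$, so
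$$\|P_{n,\gamma}w\|\le\|w\|.\tag{2}$$

### A. Parameters and core states

Put $\tau=1/\lceil N^{4c}\rceil$ and $\eta=\tau^b$, and assume $B\le N^c$. We write $X\lesssim Y$ if $X\le\tau^{-C}Y$ for large $N$, where $C$ depends only on the fixed data and not on $b$ or $c$. In particular, $B\lesssim1$ and $\log N\lesssim1$.

The integer $b$ is chosen so large that each of the finitely many bounds $\lesssim\eta$ below is at most $\tau^2$. The rational $c>0$ is then chosen so small that each bound of the form $\eta^{-C}N^{-1/2}$ below is at most $\eta^2$. The algorithm rounds $\sqrt N$ up to an integer.

A prescription is *trembling* if all its entries are at least $\tau/(4|\mathcal A|)$. It then gives every edge probability at least $\lambda_0=\kappa\tau/4$. Call $n'$ a *successor* of $n$ if
$$n'_y\ge\lambda_0n_x-\sqrt N/\tau\quad\text{for every edge }(x,y).$$
Under a trembling prescription, Hoeffding's inequality shows that the next state is a successor except with probability at most $e^{-1/\tau}$. This remains true if one player deviates. We call such probabilities *negligible*.

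Let $S_0=S$, and let $S_{j+1}$ be the set of successors of states in $S_j$. These sets decrease. The *core* $\mathcal C=S_d$ contains all successors of its elements. Following a walk of length $d$ from a most populated type gives
$$n_y\ge\lambda_0^dN/d-d\sqrt N/\tau\gtrsim N\qquad(n\in\mathcal C,\ y\in\mathcal X).\tag{3}$$

### B. Plans

A *plan* is a pair $p=(n,w)\in\mathcal C\times\mathcal W$. We interpret $w_p=w$ as a promised expected continuation value. Put
$$q_p(x,a)=R(x,a,n)+\delta\langle\Delta_n(x,a),w\rangle .$$
Let $\bar\gamma_p(\cdot|x)$ be the Euclidean projection of $q_p(x,\cdot)/\tau$ onto the simplex of distributions on $\mathcal A$. The prescription of the plan is
$$\gamma_p(a|x)=(1-\tau)\bar\gamma_p(a|x)+\frac{\tau}{|\mathcal A|}\Big(1+\frac{\langle\Delta_n(x,a),w\rangle}{4B}\Big).\tag{4}$$
Write $\mu_p$, $m_p$ and $\Sigma_p$ for the law, mean and covariance of the next state under $\gamma_p$. The value of the plan is
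$$v_p=\Pi\big(R_{n,\gamma_p}+\delta P_{n,\gamma_p}w\big).$$
It lies in $\mathcal W$ by (2). The distance between two plans is
$$\operatorname{dist}(p,p')=\|w_p-w_{p'}\|+\frac{|\Pi(m_p-m_{p'})|}{N}+\frac{|(I-\Pi)(m_p-m_{p'})|}{\sqrt N}+\frac{|\Sigma_p-\Sigma_{p'}|}{N}.$$

The next two lemmas are proved in Appendix B. The first shows that the mean of a plan reveals its promise. The second shows that a plan can imitate any nearby plan.

**Lemma 1.** *All entries of $\gamma_p$ are at least $\tau/(2|\mathcal A|)$, and $\gamma_p(\cdot|x)$ maximizes $q_p(x,\cdot)$ up to $7B\tau$. For plans $p=(n,w)$ and $p'=(n,w')$ at the same state,*
$$\operatorname{dist}(p,p')\lesssim\|w-w'\|,\qquad \mathrm{TV}(\mu_p,\mu_{p'})\lesssim N\|w-w'\|,\qquad \|w-w'\|\lesssim\frac{|m_p-m_{p'}|}{N}.$$

**Lemma 2.** *Let $p=(n,w)$ and $\operatorname{dist}(p,p')\le3\eta$. By solving a linear system one obtains a trembling prescription $\gamma$ with $|\gamma-\gamma_p|\lesssim\eta$ and $\mathrm{TV}(\mu_{n,\gamma},\mu_{p'})\lesssim\eta$.*

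### C. Elimination algorithm

Fix a rational grid of polynomial size in $\mathcal W$ that comes within $N^{-2}$ of every point. A *grid plan* is a plan whose promise lies in this grid. The *window* of a plan is
$$\Omega_p=\{n'\in\mathcal C:|n'-m_p|\le\sqrt N/\tau\}.$$
It carries all of $\mu_p$ except at most $2e^{-1/\tau}$.

The algorithm maintains a set of *surviving* plans. A plan $p$ is *supportable* if, for each $n'\in\Omega_p$, there is a convex combination $\bar v(n')$ of values of surviving plans at $n'$ such that
$$\Big\|\sum_{n'\in\Omega_p}\mu_p(n')\bar v(n')-w_p\Big\|\le\eta.\tag{5}$$
This is a linear feasibility problem.

1. Initially, all grid plans survive.
2. Perform the following round, starting with no hubs.
   - **(a)** Scan all grid plans, surviving or not. Accept $p$ as a *hub* if it is supportable and every hub $h$ accepted earlier in this round satisfies
     $$\operatorname{dist}(p,h)>\eta\qquad\text{and}\qquad|m_p-m_h|>2\sqrt N/\tau .$$
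   - **(b)** Select one surviving plan $s(n)$ at each core state. The windows of the hubs are disjoint. On each of them, make the selection so that (5) holds with $\bar v(n')=v_{s(n')}$ and $2\eta$ in place of $\eta$. Elsewhere, select arbitrarily. Put $V(n)=v_{s(n)}$ on $\mathcal C$ and $V(n)=0$ outside it.
   - **(c)** Call a grid plan $p'$ *fulfilled* if $\|\mu_{p'}V-w_{p'}\|\le3\eta$. In particular, every hub is fulfilled. Delete each surviving plan that has no fulfilled plan within distance $3\eta$.
3. Repeat Step 2 until a round deletes nothing. For each $n\in\mathcal C$, apply Lemma 2 to $s(n)$ and a fulfilled plan within distance $3\eta$. Let $\theta[n]$ be the resulting prescription.
4. Let $\theta$ be uniform outside $\mathcal C$. For $j=d-1,\dots,0$, compute the current $V^\theta$ and hold it fixed. At each $n\in S_j\setminus S_{j+1}$, search a grid of mesh $N^{-2}$ for a trembling $\gamma$ with $\operatorname{reg}(n,\gamma,V^\theta)\le3B\tau$, and replace $\theta[n]$ by $\gamma$.

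Step 4 is a finite-population version of the backward recursion in [1].

**Theorem 1.** *Fix $\mathcal X$, $\mathcal A$ and the data in (A1) and (A2). There are $c>0$ and $N_0$ with the following property. For every game that satisfies these assumptions, with $N\ge N_0$ and $1-\delta\ge N^{-c}$, the algorithm returns an $N^{-c}$-MPE in time polynomial in the input length.*

**Corollary 1.** *Under (A1) and (A2), an $\varepsilon$-MPE can be computed for every $N$, $\delta$ and $\varepsilon>0$ in time $f(\varepsilon,\delta)$ times a fixed polynomial in the input length, for some function $f$.*

Both statements are proved in Appendix B, using Section IV.

### D. Converse

Now fix a rational kernel $Q(y|x,a)$ that has positive entries and does not depend on $n$. Write $P$ and $\Delta$ without the subscript, and let $D$ be the span of the vectors $\Delta(x,a)$. For a suitable $\kappa$, all of (A1) and (A2) then holds, except possibly $DP\subseteq D$.

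**Theorem 2 (Converse).** *Let $Q$ be such a kernel with $DP\not\subseteq D$. For every rational $\delta\in(0,1)$ there is $\varepsilon>0$ such that computing an $\varepsilon$-MPE, given $N$ and the reward table, is PPAD-hard.*

The proof is in Appendix C. Together with Corollary 1, this classifies all positive, rational, population-independent kernels. Unless PPAD has polynomial-time algorithms, such a kernel admits a polynomial-time approximation scheme if and only if $DP\subseteq D$. When $|\mathcal A|\ge2$, we have $D=H$ on an open dense set of kernels, because $d$ generic vectors span $H$.

**Theorem 3.** *There is a positive, population-independent kernel with three types and $D=H$ for which computing an $N^{-c'}$-MPE is PPAD-hard, for every fixed $c'>1/2$ and every rational $\delta\in(0,1)$.*

The proof is in Appendix D.

## IV. Existence

Step 2(b) needs a surviving plan at every core state. This is the main difficulty. Each round makes arbitrary selections, and a plan deleted because of one selection is never restored.

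The following lemma locates a promise that withstands all rounds. It is related to Kinoshita's theorem on essential sets of fixed points [23]. We use the additivity, excision and homotopy properties of the Brouwer degree.

**Lemma 3.** *Let $F:\mathcal W\to\mathcal W$ be continuous, let $K\ge1$ be an integer, and let $\rho>0$. There is $w^*\in\mathcal W$ with the following property. For every continuous $F':\mathcal W\to\mathcal W$ and every union $O$ of at most $K$ open balls of radius $\rho$ in $D$, some $w\in\mathcal W$ with $\|w-w^*\|\le12K^2\rho$ satisfies one of the following:*

*(i) $F'(w)=w$;*

*(ii) $w\notin O$, and $w$ lies on the segment between $F(w)$ and $F'(w)$.*

*Proof.* Extend the maps to $D$ by composing with a retraction onto $\mathcal W$. Any point satisfying (i) or (ii) still lies in $\mathcal W$.

Put $\ell=3K\rho$, and let $Z$ be the set of fixed points of $F$. The open $\ell$-neighborhood of $Z$ has finitely many components, and the degrees of $I-F$ on them sum to $1$. Choose a component $U$ of nonzero degree and a point $w^*\in Z\cap U$. This choice does not involve $F'$ or $O$.

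Suppose first that $U$ contains a point at distance at least $3K\ell$ from $w^*$. By connectedness, it contains points at distance $3j\ell$ from $w^*$ for $j=0,\dots,K$. Each is at distance less than $\ell$ from a point of $Z$. These $K+1$ points of $Z$ are pairwise more than $\ell>2\rho$ apart, so one of them lies outside $O$. That point satisfies (ii).

Otherwise, $U$ lies within $3K\ell$ of $w^*$. Let $U'$ be the union of $U$ and the components of $O$ that meet $\partial U$. Every other component of $O$ lies inside $U$ or is disjoint from $U'$. Hence $\partial U'\cap O=\emptyset$.

Each component of $O$ has diameter at most $2K\rho<\ell$, and points of $\partial U$ are at distance $\ell$ from $Z$. The closures of the added components therefore miss $Z$, and $I-F$ has nonzero degree on $U'$. If the homotopy $I-(1-t)F-tF'$ vanishes somewhere on $\partial U'$, we obtain (ii). If it does not, then $I-F'$ has nonzero degree on $U'$ and we obtain (i).

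In all cases, the point found is within $(3K+1)\ell\le12K^2\rho$ of $w^*$. ∎

**Lemma 4.** *After every round, each core state has a surviving plan.*

*Proof.* Suppose that rounds $1,\dots,J$ have been carried out, producing functions $V_1,\dots,V_J$. Fix $n\in\mathcal C$, and define continuous maps from $\mathcal W$ to itself by
$$F_j(w)=\mu_{(n,w)}V_j .$$
Say that a hub $h$ *blocks* $w$ if $|m_{(n,w)}-m_h|\le3\sqrt N/\tau$.

We first show that few promises are blocked in any one round. By (1), $(I-\Pi)m_{(n,w)}=(I-\Pi)(nP_n)$ for all $w$. So if $h$ blocks some $w$, the vector
$$\Big(w_h,\ \frac{\Pi m_h}{N},\ \frac{(I-\Pi)(m_h-nP_n)}{\sqrt N},\ \frac{\Sigma_h}{N}\Big)$$
has norm $\lesssim1$. These vectors lie in a space of fixed dimension, and the hubs of one round are $\eta$-separated. Thus at most $K\le\eta^{-C}$ hubs of a round block anything.

By Lemma 1, the set blocked by one hub lies in an open ball of radius $\rho\lesssim N^{-1/2}$. Let $O_j$ be the union of these balls in round $j$. The bounds $K$ and $\rho$ do not depend on $j$.

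Apply Lemma 3 with $F=F_J$, and let $p^*$ be a grid plan nearest to $(n,w^*)$. We show that no round $j\le J$ deletes $p^*$. Taking $F'=F_j$ and $O=O_j$ gives a point $w$. Let $p$ be a grid plan nearest to $(n,w)$. By Lemma 1 and the choice of $c$,
$$\operatorname{dist}(p^*,p)\le\eta,\qquad \mathrm{TV}(\mu_p,\mu_{(n,w)})\lesssim1/N .$$

In case (i), $p$ is fulfilled in round $j$.

In case (ii), for some $t\in[0,1]$,
$$w=\mu_{(n,w)}\big[(1-t)V_J+tV_j\big].$$
The plans selected in rounds $j$ and $J$ were all surviving at the start of round $j$. Hence $p$ was supportable in that round. Since $w$ is not blocked, $m_p$ is more than $2\sqrt N/\tau$ from the mean of every hub. So $p$ is not a hub, and the only possible reason for its rejection is a hub within distance $\eta$. That hub is fulfilled.

In both cases, a plan fulfilled in round $j$ lies within $2\eta$ of $p^*$. Therefore $p^*$ survives all $J$ rounds. ∎

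## V. Example: Cyber Physical Security

In the malware model of [1], a node is healthy (type 1) or infected (type 2). Repair makes it healthy in the next period. Without repair, an infected node stays infected, and a healthy node becomes infected with some probability.

Let this probability be any function of $n$ that is bounded below by a positive constant. Then (A1) holds. Repairing an infected node changes its next distribution by $\mathbf e_1-\mathbf e_2$, so (A2) holds with $D=H$. Theorem 1 therefore applies to every reward table. This includes, for example, a service that fails abruptly when the number of infections crosses a threshold.

Now suppose that repair takes one period, and add type 3 for a node under repair. Only infected nodes have an effective choice: they stay infected or move to type 3. Type 3 moves to type 1, and healthy nodes become infected with a constant rational probability. To make the kernel positive, redraw each node's next type uniformly with a rational probability $\omega\in(0,1)$. Then $D$ is spanned by $\mathbf e_3-\mathbf e_2$, and
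$$(\mathbf e_3-\mathbf e_2)P=(1-\omega)\Big(\mathbf e_1-\tfrac12\mathbf e_2-\tfrac12\mathbf e_3\Big)\notin D .$$
By Theorem 2, this model with arbitrary rewards is PPAD-hard at constant accuracy, for every fixed discount factor.

## VI. Conclusion

For fixed numbers of types and actions, we gave a polynomial-time algorithm for approximate stationary MPE under (A1) and (A2), with no structure imposed on the rewards. For positive, population-independent kernels, the inclusion $DP\subseteq D$ separates the tractable cases from the PPAD-hard ones.

The exponent $c$ is small, and the degree of the running time grows with the numbers of types and actions. The guarantee concerns gains from deviation, so the computed strategy need not be close to an exact MPE. The hard instances use rewards that vary on fine population scales. They do not show hardness at constant accuracy for rewards that are uniformly Lipschitz in $n/N$.

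## Appendix A

We need a standard local limit estimate, with polynomial dependence on the amount of noise. Let $Y$ be the count vector of $N$ independent $\mathcal X$-valued variables, with mean $m$ and covariance $\Sigma$. For $\lambda\le1/2$, call its law *$\lambda$-regular* if there is a connected graph on $\mathcal X$ such that, for each edge, at least $\lambda N$ of the variables give probability at least $\lambda$ to each endpoint.

**Lemma 5.** *For large $N$, the following hold for $\lambda$-regular laws, with $C$ depending only on $d$.*

*(a) Every point has probability at most $\lambda^{-C}N^{-1/2}$.*

*(b) If $|m-m'|\le\zeta\sqrt N$ and $|\Sigma-\Sigma'|\le\zeta N$, then $\mathrm{TV}\le\lambda^{-C}(\log N)^d(\zeta+N^{-1/2})$.*

*(c) For fixed $\lambda$ and $K$, there is $\alpha>0$ such that $|m-m'|\le K\sqrt N$ implies $\mathrm{TV}\le1-\alpha$.*

*(d) For fixed $\lambda$, the count $Y_1$ is even with probability $1/2+o(1)$.*

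*Proof.* Drop the last coordinate of $Y$. Let $\varphi(t)$ be the characteristic function on $[-\pi,\pi]^{d-1}$, extended by zero outside, and put $t_d=0$. A variable with law $p$ contributes a factor of squared modulus
$$1-2\sum_{x<y}p_xp_y\big(1-\cos(t_x-t_y)\big).$$
On some edge, $t_x-t_y$ is at distance at least $|t|/d$ from $2\pi\mathbb Z$. Hence $|\varphi(t)|\le e^{-c_0\lambda^3N|t|^2}$ for a constant $c_0>0$. The same edge argument bounds the variance from below. So the Gaussian characteristic function $\varphi_0$ with the same mean and covariance obeys this bound on all of $\mathbb R^{d-1}$.

Using Taylor's formula when $N|t|^3\le1$, and these two bounds otherwise, we get
$$|\varphi(t)-\varphi_0(t)|\le CN|t|^3e^{-c_0\lambda^3N|t|^2}.$$
By Fourier inversion, point probabilities differ from the Gaussian density by at most $\lambda^{-C}N^{-d/2}$.

That density is at most $\lambda^{-C}N^{-(d-1)/2}$, which gives (a). In (b), Fourier inversion shows that the two densities differ by at most $\lambda^{-C}\zeta N^{-(d-1)/2}$. Sum over the points within $\sqrt N\log N$ of $m$, and use Hoeffding's inequality for the rest. In (c), both densities are at least a positive constant times $N^{-(d-1)/2}$ within $\sqrt N$ of $m$. For (d), take $t=(\pi,0,\dots,0)$. ∎

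Let $n\in\mathcal C$ and let $\gamma$ be trembling. By (3) and the loops in (A1), $\mu_{n,\gamma}$ is $\lambda$-regular with $1/\lambda\lesssim1$. Fixing one player's next type preserves this property, and changes the mean and covariance by $O(1)$. Part (b) therefore gives
$$q^V_{n,\gamma}(x,a)=R(x,a,n)+\delta\langle Q(\cdot|x,a,n),\mu_{n,\gamma}V\rangle+\text{error},\tag{6}$$
with error $\lesssim N^{-1/2}\max|V|$. For a fixed positive kernel and bounded $V$, the same formula holds with error $o(1)$, uniformly over all states and prescriptions.

## Appendix B

*Proof of Lemma 1.* We have $\sum_a\Delta_n(x,a)=0$ and $|\langle\Delta_n(x,a),w\rangle|\le2B$. So (4) defines a prescription with the stated lower bound, and $|q_p|\le3B$.

The distribution $\bar\gamma_p(\cdot|x)$ maximizes $\langle\nu,q_p(x,\cdot)\rangle-\tau|\nu|_2^2/2$ over distributions $\nu$. It therefore loses at most $\tau/2$. The tremble loses at most another $6B\tau$.

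Euclidean projection is nonexpansive, so $|\gamma_p-\gamma_{p'}|\lesssim\|w-w'\|$. This gives the first inequality, because $m_p-m_{p'}\in D$. Coupling the players one at a time gives the second.

Euclidean projection is also monotone. The first term of (4) thus contributes a nonnegative amount to $\langle m_p-m_{p'},w-w'\rangle$. By (1), (3) and (A2),
$$\langle m_p-m_{p'},w-w'\rangle\ge\frac{\tau}{4B|\mathcal A|}\sum_{x,a}n_x\langle\Delta_n(x,a),w-w'\rangle^2\gtrsim N|w-w'|_2^2 .$$
The third inequality follows from Cauchy–Schwarz. ∎

*Proof of Lemma 2.* Solve for $\xi\in D$ in
$$\sum_{x,a}n_x\langle\Delta_n(x,a),\xi\rangle\,\Delta_n(x,a)=\Pi(m_{p'}-m_p).$$
By (3) and (A2), the operator on the left is symmetric on $D$ with eigenvalues $\gtrsim N$. Hence $|\xi|\lesssim\eta$.

Put $\gamma(a|x)=\gamma_p(a|x)+\langle\Delta_n(x,a),\xi\rangle$. This is a trembling prescription. By (1), its mean differs from $m_{p'}$ by $(I-\Pi)(m_p-m_{p'})$, which has norm at most $3\eta\sqrt N$. Its covariance differs from $\Sigma_{p'}$ by $\lesssim\eta N$. Now apply Lemma 5(b). ∎

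*Proof of Theorem 1.* We check the selection step, the regret on the core, the regret elsewhere, and the running time.

*Selection.* We use Shapley–Folkman rounding [24]. Given a solution of (5), fix the value of the sum. The weights of the convex combinations then satisfy at most $|\Omega_p|+d$ linear equations. At a vertex of this polytope, at most $d$ states have more than one positive weight. Choosing any surviving plan at those states changes the sum by at most $2dB\max_{n'}\mu_p(n')$. By Lemma 5(a), this is at most $\eta$. Together with Lemma 4, this shows that every round can be carried out.

*Core states.* Let $V$ be the function of the last round, and let $\theta$ be any strategy that agrees with Step 3 on $\mathcal C$. Fix $n\in\mathcal C$, and write $s(n)=(n,w)$ and $\gamma=\theta[n]$. Lemma 2 and fulfillment give
$$\|\mu_{n,\gamma}V-w\|\lesssim\eta,\qquad\|V(n)-R_{n,\gamma}-\delta P_{n,\gamma}w\|\lesssim\eta .$$
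By (6),
$$\|V^\theta(n)-R_{n,\gamma}-\delta P_{n,\gamma}\,\mu_{n,\gamma}V^\theta\|\lesssim\eta .$$
Let $E=\max_{n\in\mathcal C}\|V^\theta(n)-V(n)\|$. Leaving the core has negligible probability, so (2) yields $(1-\delta)E\lesssim\eta$. Thus $E\lesssim\eta$, and $\|\mu_{n,\gamma}V^\theta-w\|\lesssim\eta$.

By (6) again, $q^{V^\theta}_{n,\gamma}(x,a)$ equals $q_{s(n)}(x,a)$ up to a term independent of $a$ and an error $\lesssim\eta$. Lemmas 1 and 2 now give $\operatorname{reg}(n,\gamma,V^\theta)\le8B\tau$.

*Other states.* For fixed $V$ with $|V|\le B$, the quantity $q^V_{n,\gamma}$ is continuous in $\gamma$ and bounded by $B$. Kakutani's theorem gives a $\gamma$ that puts weight $1-\tau$ on maximizers of $q^V_{n,\gamma}(x,\cdot)$ and spreads weight $\tau$ uniformly. Its regret is at most $2B\tau$. Rounding it to the grid changes the regret by $O(B/N)$, so the search in Step 4 succeeds.

All changes made at stage $j$ of Step 4, or afterwards, are outside $S_{j+1}$. Play leaves $S_{j+1}$ with negligible probability per period. These changes therefore alter $V^\theta$ on $S_{j+1}$ by at most $2B^2e^{-1/\tau}$. From $S_j$, the next state lies in $S_{j+1}$ except with negligible probability, even if one player deviates. Hence the final regret outside the core is at most $4B\tau$.

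The output is thus an $8B^2\tau$-MPE, and $8B^2\tau\le8N^{-2c}\le N^{-c}$ for large $N$.

*Running time.* There are polynomially many grid plans, and every round except the last deletes one. Each law $\mu_{n,\gamma}$ is computed exactly by $N$ convolutions. The remaining operations are grid searches in fixed dimension, projections onto a fixed simplex, linear systems and linear programs. All have polynomial size and rational data of polynomial length. ∎

*Proof of Corollary 1.* If $N\ge\max\{N_0,\varepsilon^{-1/c},B^{1/c}\}$, apply Theorem 1. Otherwise, $N$ is bounded in terms of $\varepsilon$ and $\delta$. The regret is then Lipschitz in $\theta$ with a constant that does not depend on the tables. Since an exact MPE exists, searching a grid whose size depends only on $\varepsilon$ and $\delta$ finds a strategy with regret at most $\varepsilon/B$. ∎

## Appendix C

We prove Theorem 2. The delay lets the population carry a position in a circuit, and the rewards force it to follow the wires. Long wires ensure that all gates reading a variable see nearly the same value. Apart from the notation of Sections I, II and III-D, symbols are local to this appendix. Let $\kappa>0$ be the smallest entry of $Q$, and let $\pi$ be the stationary distribution of $P$.

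### 1. The source problem

In Pure-Circuit, variables take values in $\{0,1,\bot\}$, and each variable is the output of exactly one gate. There are two kinds of gate.

- A NOR gate must output $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding an assignment that satisfies all gates is PPAD-complete [20, Theorem 2.1].

A quadruple $(I_0,I_1,o_0,o_1)$ defines a function $f$ that equals $o_0$ on $(-\infty,I_0]$, equals $o_1$ on $[I_1,\infty)$, and is affine in between. Give a NOR output the quadruple $(0.2,0.3,1,0)$. Give the two PURIFY outputs $(0.2,0.3,0,1)$ and $(0.7,0.8,0,1)$.

Let $i(v)$ and $j(v)$ be the inputs of variable $v$, which coincide for PURIFY. It suffices to find real numbers $X_v$ with
$$\Big|X_v-f_v\Big(\frac{X_{i(v)}+X_{j(v)}}2\Big)\Big|\le0.1\quad\text{for all }v.\tag{7}$$
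Indeed, all $X_v$ then lie in $[-0.1,1.1]$. Reading $X_v\le0.1$ as $0$, $X_v\ge0.9$ as $1$, and other values as $\bot$ satisfies every gate.

### 2. Coordinates

The next lemma is a form of the deadbeat feedback construction from linear control.

**Lemma 6.** *There is a rational decomposition $H=D\oplus G$, with projection $\Pi_G$ along $D$, such that the map $\Phi\omega=\Pi_G(\omega P)$ on $H$ has spectral radius less than one. Moreover, there are a rational $u\in D$ and $k\ge1$ such that the vectors $h_i=\Phi^iu$ satisfy $h_k\ne0$ and $h_{k+1}=0$.*

*Proof.* Put $E_0=D$ and $E_{j+1}=E_j+\{\omega\in H:\omega P\in E_j\}$. These spaces increase to a limit $E$. Write $E_{j+1}=E_j\oplus G_{j+1}$ with $G_{j+1}P\subseteq E_j$, and extend $\bigoplus_jG_j$ to a complement $G$ of $D$. All choices can be rational. Since $\Phi G_{j+1}\subseteq G_1\oplus\dots\oplus G_j$, the map $\Phi$ is nilpotent on $G\cap E$.

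Let $D^*=D+DP+DP^2+\cdots$. We claim that $D^*\subseteq E$. Let $z^{d-1}+a_1z^{d-2}+\dots+a_{d-1}$ be the characteristic polynomial of $P$ on $H$. For $\omega_0\in D$, put $\omega_{i+1}=\omega_iP+a_{i+1}\omega_0$. By Cayley–Hamilton, $\omega_{d-1}=0$. Since $\omega P\in E$ implies $\omega\in E$ for $\omega\in H$, downward induction puts every $\omega_i$ in $E$. Their span contains every $\omega_0P^i$, which proves the claim.

Thus $\Phi$ maps $D^*$ into $G\cap D^*\subseteq G\cap E$, and is nilpotent on $D^*$. On $H/D^*$ it induces the same map as $P$. That map has spectral radius less than one because $P$ is positive. Finally, choose a rational $u\in D$ with $uP\notin D$. ∎

The vectors $h_1,\dots,h_k\in G$ form a nilpotent chain, so they are independent. Fix a rational linear functional $\chi$ on $G$ with $\chi(h_1)=1$ and $\chi(h_i)=0$ for $i\ge2$.

Fix a norm on $H$ with $\|\Phi\omega\|\le\beta\|\omega\|$, where $\beta<1$. One may take $\|\omega\|=\sum_{0\le i<i_0}\beta^{-i}|\Phi^i\omega|$, with a rational $\beta$ above the spectral radius and $i_0$ large.

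Fix a rational basis of $D$ whose first vector is $u$. Let $t(\omega)$ be the coordinates of the $D$-component of $\omega\in H$. For a state or a mean $n$, abbreviate $t(n-N\pi)$ to $t(n)$. For $w\in\mathbb R^d$, let $w^D$ list the values of $\langle\cdot,w\rangle$ on this basis. We specify a vector $w$ by giving $w^D$ and its action on $G$, with the normalization $w(d)=0$.

### 3. The game

We choose integers $M\ge2$, $M'$ and $L\ge k+3$, and then $\varepsilon>0$, in this order. All of them depend only on $Q$ and $\delta$. The letter $K$ denotes constants that may depend on $M$ and $M'$, but not on $L$, $\varepsilon$ or the circuit.

**Symbols.** Each variable $v$ has symbols $(v,1),\dots,(v,L)$. For $l<L$, the *wire symbol* $(v,l)$ has successor $(v,l+1)$ and quadruple $(-1,2,-1,2)$. The symbol $(v,L)$ has successors $(i(v),1)$ and $(j(v),1)$, and has the quadruple of $v$.

Number the symbols $1,2,\dots$. Let $N$ be the least 60th power that exceeds a sufficiently large constant and for which $N^{1/12}$ is at least the number of symbols. All $o(1)$ terms below refer to $N\to\infty$ with the constants fixed, uniformly in the circuit.

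**Sites.** A *site* is a sequence $e=(s_0,\dots,s_k)$ of symbols in which each $s_i$ is a successor of $s_{i+1}$. It carries the quadruple and function $f_e$ of its leading symbol $s_0$. Its successors are the sites $(s,s_0,\dots,s_{k-1})$. Its center is
$$c_e=N\pi+N^{3/4}\sum_{i=0}^ks_ih_i=N\pi+O(N^{5/6}).$$
A state is *active at $e$* if $\|n-c_e\|\le N^{2/3}$. It is *passive* if it is active at no site.

The *slab* of $e$ is the set of states with $\|\Pi_G(n-c_e)\|\le N^{7/10}$. Two different sites have disjoint slabs unless they share $s_1,\dots,s_k$. At most two sites share a slab, and their centers then differ by a nonzero integer multiple of $N^{3/4}u$. Put $\iota_e=1$ for the member of such a pair with the larger $s_0$, and $\iota_e=0$ for all other sites.

Each active state has a *target*, which is a successor of its site. If there are two successors, the parity of $n_1$ chooses between them. If $n$ is active at $e_0$ with target $e$, then (1) gives
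$$\Pi_G\big(m(n,\gamma)-c_e\big)=\Phi(n-c_{e_0})\quad\text{for every }\gamma.\tag{8}$$

**Rewards.** Using the quadruple of $e$, define
$$\psi_e(z)=\begin{cases}-M,&z<-L\sqrt N,\\ I_0,&-L\sqrt N\le z\le0,\\ I_1,&0<z\le L\sqrt N,\\ M,&z>L\sqrt N.\end{cases}$$
Call a state *far* if $|t(n)|_2>N^{11/12}$. Far states are passive. Define a vector $r(n)$ and a number $O(n)$ as follows.

- If $n$ is far, then $r(n)^D=-4\delta M\,t(n)/|t(n)|$ and $O(n)=0$.
- If $n$ is not far and lies in a slab, let $e$ be a site of that slab nearest in the coordinate $t_1$, and put $\xi=t(n-c_e)$. Set
  $$r(n)^D_1=-\delta\big(\psi_e(\xi_1)+2M\iota_e\big),\qquad r(n)^D_i=-\delta M\operatorname{sgn}\xi_i\quad(i\ge2).$$
  Set $O(n)=o_1$ if $\xi_1>0$, and $O(n)=o_0$ otherwise.
- At all other states, $r(n)^D=0$ and $O(n)=0$.

In every case, $\langle g,r(n)\rangle=O(n)\chi(g)$ for $g\in G$. Let $b_e$ vanish on $G$, with $b_e^D=(-2\delta M\iota_e,0,\dots,0)$.

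At an active state with target $e$, set
$$R(x,a,n)=r(n)(x)-\delta\langle Q(\cdot|x,a),b_e\rangle .$$
At a passive state, let $a_n$ be a pure prescription that maximizes $|t(m(n,a_n))|_2$, and set
$$R(x,a,n)=r(n)(x)-\delta\langle Q(\cdot|x,a),\mu_{n,a_n}r\rangle-M'\,\mathbf 1\{a\ne a_n(x)\}.$$
The table is computable in polynomial time and is bounded by a constant. Rescaling it to $[-1,1]$ changes $\varepsilon$ by a constant factor, so we analyze the unscaled game.

These rewards push the population toward its target. If $n'$ is far or lies in the slab of $e$, and $\xi=t(n'-c_e)$, then
$$\langle\xi,(r(n')-b_e)^D\rangle\le-\delta M|\xi|_2+KL\sqrt N .$$
At a far state, this holds because $\xi-t(n')=o(|\xi|)$ and $|b_e^D|_2\le2\delta M$. At other states it holds coordinate by coordinate. In particular, on the part of the slab belonging to the other site, the shift by $2M$ makes the first coordinate of $(r-b_e)^D$ opposite in sign to $\xi_1$ and at least $\delta M$ in size.

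Suppose that a next-state law $\mu$ with mean $m$ gives these states probability $1-o(1)$, and put $\bar\xi=t(m-c_e)$. Since $\mathbb E|\xi-\bar\xi|_2\le K\sqrt N$ and $r$ is bounded, averaging gives
$$\langle\bar\xi,(\mu r-b_e)^D\rangle\le-(\delta M-o(1))|\bar\xi|_2+KL\sqrt N.\tag{9}$$

### 4. Analysis of an approximate equilibrium

Let $\theta$ be an $\varepsilon$-MPE, and put $V=V^\theta$ and $U=V-r$. We write $\approx$ for equality up to $K\varepsilon+o(1)$. At a given state $n$, write $\mu$ and $m$ for the law and mean of the next state under $\theta[n]$.

Call a state *interior* if all its counts are at least $\kappa N/2$. Active states are interior, and from any state the next one is interior with probability $1-o(1)$. At an interior state, the reachable means contain a ball of radius $c_0N$ about $nP$ in $nP+D$, for a constant $c_0>0$. This follows from (1), because the vectors $\Delta(x,a)$ span $D$ and sum to zero over $a$.

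**Step 1: $U\approx0$ at passive interior states.** A player can always avoid the penalty, so $|V|$ is bounded independently of $M'$. For large $M'$, the action $a_n(x)$ is therefore better than every other action by at least $1$. It is played with probability at least $1-\varepsilon$.

By the choice of $a_n$, the norm $|t(m(n,a_n))|_2$ is at least a positive constant times $N$. The mean $m$ is within $K\varepsilon N$ of $m(n,a_n)$. Near these means, all states are far and $r$ is Lipschitz in $n/N$. Hence $\mu r\approx\mu_{n,a_n}r$, and (6) gives
$$U(n)\approx\delta P_{n,a_n}\,\mu U .$$
The next state is passive and interior with probability $1-o(1)$. Taking the maximum over such states proves the claim.

**Step 2: indifference at active states.** Let $n$ be active with target $e$, and put $W(n)=\mu V-b_e$. By (6), the value of action $a$ for type $x$ is
$$r(n)(x)+\delta\langle Q(\cdot|x,a),W(n)\rangle+o(1).$$
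Summing the regret bounds over all players gives, for every reachable mean $m'$,
$$\langle m'-m,W(n)\rangle\le(K\varepsilon+o(1))N.\tag{10}$$

Suppose that $|t(m)|_2\ge2N^{11/12}$. The next state is then far with probability $1-o(1)$. Step 1 and (9) give $\langle\bar\xi,W(n)^D\rangle\le-\delta M|\bar\xi|_2/2$. Since $nP$ and $c_e$ both equal $N\pi+o(N)$, some reachable $m'$ has $t(m'-c_e)=-c_1N\bar\xi/|\bar\xi|_2$, for a constant $c_1>0$. Then $\langle m'-m,W(n)\rangle\ge c_1N\delta M/2$, which contradicts (10) for small $\varepsilon$.

Thus $m=nP+o(N)$. The mean can be moved by a constant times $N$ in every direction of $D$, so (10) implies $W(n)^D\approx0$. Consequently $U(n)\approx\delta PW(n)$. Substituting this and Step 1 into $W(n)=\mu r-b_e+\mu U$ gives, for bounded $\omega\in H$,
$$\langle\omega,W(n)\rangle\approx\langle\omega,\mu r-b_e\rangle+\delta\sum_{n'\text{ active}}\mu(n')\langle\Phi\omega,W(n')\rangle.\tag{11}$$

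**Step 3: the population reaches its target.** Define the *signal* of an active state by
$$\sigma(n)=\sum_{n'}\mu(n')O(n')\in[-1,2].$$
For $\omega\in G$, the first term on the right of (11) is $\chi(\omega)\sigma(n)$. Taking $\omega=h_k,h_{k-1},\dots,h_1$ in turn gives
$$\langle h_i,W(n)\rangle\approx0\quad(i\ge2),\qquad\langle h_1,W(n)\rangle\approx\sigma(n).\tag{12}$$

Let $A$ be the maximum of $|\langle g,W(n)\rangle|$ over active $n$ and $g\in G$ with $\|g\|\le1$. Once the errors are small, (11) gives $A\le2\|\chi\|+\beta A+1$. So $A$ is bounded independently of $M$. Applying (11) to $\omega\in D$ now gives
$$|(\mu r-b_e)^D|_2\le\delta C_1,\tag{13}$$
where $C_1$ depends only on $Q$ and $\delta$. We choose $M\ge2C_1$.

By (8), the next state lies in the slab of $e$ with probability $1-o(1)$. Comparing (9) with (13) yields $|\bar\xi|_2\le KL\sqrt N$. By (8) again,
$$\|m-c_e\|\le\beta\|n-c_{e_0}\|+K|\bar\xi|_2.\tag{14}$$
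Hence the next state is active at $e$ with probability $1-o(1)$. Let $T(n,\cdot)$ be $\mu$ conditioned on this event. Then $T$ is a Markov kernel on the active states.

**Step 4: each site computes its function.** Take $\omega=u$ in (11), and use (12). With $\xi=t(n'-c_e)$ and $n'$ drawn from $\mu$, we obtain
$$\mathbb E\,\psi_e(\xi_1)\approx T\sigma(n).$$
Let $p=\Pr(\xi_1>0)$. Then
$$\sigma(n)\approx o_0+p(o_1-o_0)=f_e\big(I_0+p(I_1-I_0)\big).$$

The variance of $\xi_1$ is at most $KN$. If $|\bar\xi_1|\le L\sqrt N/2$, Chebyshev's inequality shows that $\mathbb E\psi_e(\xi_1)$ and $I_0+p(I_1-I_0)$ differ by at most $K/L^2$. If $\bar\xi_1>L\sqrt N/2$, both are at least $I_1-K/L^2$. If $\bar\xi_1<-L\sqrt N/2$, both are at most $I_0+K/L^2$.

The function $f_e$ is $10$-Lipschitz and constant on each side of $[I_0,I_1]$. Taking $\varepsilon$ and $1/N$ small in terms of $L$, we conclude that
$$|\sigma(n)-f_e(T\sigma(n))|\le K/L^2.\tag{15}$$

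Gate functions take values in $[0,1]$, and the wire function is the identity on $[-1,2]$. Following a wire backwards from its gate shows that every signal lies in $[-K/L,1+K/L]$. For large $L$, this interval is contained in $[-1/4,5/4]$.

**Step 5: wires forget their starting state.** For an active state at $e_0$, put $y(n)=\|n-c_{e_0}\|/\sqrt N$. By (14), $Ty\le\beta y+KL$ at every active state. The conditioning in $T$ can only reduce this expectation.

Suppose that the target has a wire symbol. Then $\sigma(n)\approx3p-1$, so $p\in[1/5,4/5]$. By (13), we also have $|\mathbb E\operatorname{sgn}\xi_i|\le2/3$ for $i\ge2$. Chebyshev's inequality now gives $|\bar\xi|_2\le K\sqrt N$. At such states, therefore,
$$Ty\le\beta y+K_0,\tag{16}$$
with $K_0>0$ independent of $L$.

We use the coupling argument of Hairer and Mattingly [21]. Let $n\ne n'$ have the same wire target, and put $Y=y(n)+y(n')$ and $Y_0=4K_0/(1-\beta)$. If $Y<Y_0$, the two means are within $K\sqrt N$ of each other by (14). By Lemma 5(c), a maximal coupling of $T(n,\cdot)$ and $T(n',\cdot)$ then agrees with probability at least some $\alpha>0$ independent of $L$.

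Put $\lambda=\alpha/(2K_0)$, and give a pair of states the weight
$$\mathbf 1\{n\ne n'\}\big(2+\lambda y(n)+\lambda y(n')\big).$$
By (16), the expected weight after one step is at most $2-\alpha+\lambda\beta Y$ if $Y<Y_0$. It is at most $2+\lambda(1+\beta)Y/2$ otherwise. In both cases, it is at most $\rho(2+\lambda Y)$, for some $\rho<1$ independent of $L$.

**Step 6: decoding.** For each variable $v$, choose a state $n_v$ with $y(n_v)\le1$ at the site $((v,k+1),\dots,(v,1))$. Put $X_v=\sigma(n_v)$. These numbers are computable from $\theta$ in polynomial time.

Let $n$ be an active state whose target has leading symbol $(v,1)$. After $k+1$ steps, the chain $T$ started at $n$ is at the site of $n_v$, with $\mathbb Ey\le y(n)+K$. From there it shares $L-k-2$ wire targets with the chain started at $n_v$. Each wire step changes the expected signal by at most $K/L^2$, by (15). Coupling the two chains as in Step 5 gives
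$$|\sigma(n)-X_v|\le K/L+K\rho^L(1+y(n)).\tag{17}$$

Now run the chain from $n_v$ to a state $n'$ whose site has leading symbol $(v,L-1)$. Then $\mathbb Ey(n')\le K$ and $|X_v-\mathbb E\sigma(n')|\le K/L$. By (15), $\sigma(n')$ is within $K/L^2$ of $f_v(T\sigma(n'))$.

The state after $n'$ has a target with leading symbol $(i(v),1)$ or $(j(v),1)$. If these differ, each has probability $1/2+o(1)$ by Lemma 5(d). Hence (17) and $Ty\le\beta y+KL$ give
$$\Big|T\sigma(n')-\frac{X_{i(v)}+X_{j(v)}}2\Big|\le\frac KL+K\rho^L\big(L+y(n')\big)+o(1).$$
Averaging over $n'$ bounds the left side of (7) by $K/L+KL\rho^L+o(1)$. This is at most $0.1$ when $L$ is large, $\varepsilon$ is small in terms of $L$, and $N$ exceeds a constant. Every $\varepsilon$-MPE therefore yields a solution of the circuit. ∎

## Appendix D

*Proof of Theorem 3.* Take the three-type kernel of Section V. Add one action, with positive rational transition probabilities chosen so that $D=H$. Given an instance from Theorem 2, give the new action reward $-(2B+4)$. As before, rescaling the rewards changes the accuracy only by a constant factor.

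Let $\theta$ be an $O(N^{-c'})$-MPE of the enlarged game. A player can avoid the new action, so all values lie in $[-B-1,B]$ for large $N$. The new action is then worse than each old action by at least $1$. Hence every type present plays it with probability $O(N^{-c'})$. Move its probability to an old action, and call the resulting strategy $\theta'$.

At every state, this changes the mean and covariance of the other players' next count by $O(N^{1-c'})$. Since $c'>1/2$, Lemma 5(b) shows that its law changes by $o(1)$ in total variation, uniformly over states. The discounted reward of any strategy of the remaining player therefore changes by $o(1)$. Her own switch from $\theta$ to $\theta'$ also changes her reward by $o(1)$.

Thus $\theta'$ is an $o(1)$-MPE of the original game. The reduction in Appendix C allows $N$ to exceed any prescribed constant, so $\theta'$ solves the hard instance. ∎
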